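\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{prob}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\large\bf Critical Backtracking Factor and Number of Steps Needed for Metropolis Sampling using Armijo-Type Line Search}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
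Locally adaptive samplers such as autoMALA and AutoStep choose a step size at every iteration by doubling or halving it. They accept a move only if the same search, run from the proposal, returns the same step size. These samplers are known to preserve the target, but their convergence rates have remained open. In this paper, we analyze the random-walk version with a general backtracking factor $r$ and a randomly shifted grid of step sizes. We show that, for $r>3$, its Dirichlet form is within a constant factor of that of exact sampling along the search line, on every target that is log-concave along the search directions. The constant depends only on $r$, so no rule for choosing step sizes can do better by more than a constant. Next, we show that a poor initial step size costs only logarithmically many density evaluations per step. Furthermore, we show that the factor $3$ is critical: the comparison fails for every $r\le3$. With the customary factor $2$, the spectral gap can be exponentially small on a Gaussian, and it is zero on a cube. Finally, we obtain polynomial spectral gaps without tuning for strongly log-concave targets, convex bodies, and, using coordinate directions, Neal's funnel.

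\section{Introduction}
\subsection{Background}
Bayesian learning requires samples from a distribution $\pi\propto e^{-V}$ on $\R^d$. Random-walk Metropolis (RWM) proposes $x+\alpha z$, where $z$ is a random direction and $\alpha$ is a step size. If $V$ is $m$--strongly convex and $L$--smooth, a step size of order $(Ld)^{-1/2}$ gives a spectral gap of order at least $1/(\kappa d)$, where $\kappa:=L/m$ \citep{alpw}. Recent analyses cover nonsmooth and steep potentials \citep{liutong,power}. Drawing the step size at random, independently of the state, makes Metropolis methods more robust \citep{grazzi,qin}. However, on multiscale targets such as Neal's funnel \citep{neal}, different regions need very different step sizes.

In optimization, this difficulty is handled by the Armijo line search, which reduces a trial step until a condition on the objective holds \citep{armijo,nw}. Similar searches have been developed for sampling \citep{kleppe,automala,autostep}. In autoMALA \citep{automala} and AutoStep \citep{autostep}, the step size is doubled or halved until the log acceptance ratio crosses a random threshold. To preserve $\pi$, the search is repeated from the proposal, and the move is discarded unless the two searches agree. This is called the {\em reversibility check}.

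\subsection{Motivation}
The results in \citep{autostep} establish invariance, irreducibility, and aperiodicity of AutoStep, together with bounds on its energy jumps and its cost per iteration. To our knowledge, no lower bound on the spectral gap and no mixing-time bound is known for these samplers. The obstacle is the reversibility check, since a well-chosen step is useless if the reverse search chooses another one. Reducing such failures is also a practical concern, studied numerically for Hamiltonian methods in \citep{tran}.

The check does not arise in adaptive rejection sampling \citep{gilks} or in slice sampling with stepping-out \citep{neal}, which adapt to the local scale by other means. The comparison theory for slice samplers \citep{ru,prsw} therefore says nothing about how often it fails. We ask whether a line search with a reversibility check can compete with the best possible choice of step sizes, uniformly in the target and in the initial step size.

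\subsection{Contribution}
\subsubsection{Convergence analysis of Metropolis sampling using line search}
Let $P$ be the random-walk AutoStep kernel with two changes: the factor $2$ is replaced by $r$, and the grid of step sizes is shifted at random. Let $H$ be the kernel that samples exactly from $\pi$ on the search line. Thus $H$ is hit-and-run for isotropic directions and the Gibbs sampler for coordinate directions. If $r>3$ and $\pi$ is log-concave along the search directions, we show that the Dirichlet forms satisfy
\begin{align}\label{main}
c(r)\,\cE_H\le\cE_P\le2\,\cE_H,
\end{align}
where $c(r)>0$ depends only on $r$ (Theorem \ref{thm:1}). No smoothness is assumed.

The proof finds two families of moves that pass the check. In the tails, convexity forces the reverse search to agree with a downhill step. Near the mode, every point can jump to one of the two ends of a sublevel interval when $r>3$.

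\subsubsection{Steps and evaluations needed for $\epsilon$--approximation}
Inequality (\ref{main}) gives a bound on the number of steps that does not involve the initial step size. The number of evaluations per step is logarithmic in the average mismatch between that step size and the local scale (Theorem \ref{thm:2}). Table \ref{table:1} lists consequences.

\subsubsection{Critical backtracking factor}
For $r\le3$, the lower bound in (\ref{main}) fails for every positive constant. Without the random shift it fails for every $r$ (Theorem \ref{thm:3}). Hence, each of the two changes is necessary. The failure at $r=2$ also affects the Langevin versions.

\begin{table}[ht]
\centering\small
\caption{Spectral gaps (see Theorem \ref{thm:3} and Section \ref{sec:4}). The last column holds for every initial step size $\alpha$. Directions are Gaussian in the first two rows and coordinate directions in the third.}\label{table:1}
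\begin{tabular}{llll}
\toprule
Target & State-independent steps & Search, $r=2$ & Search, $r>3$\\
\midrule
Condition number $\kappa$ & $\Omega(\frac1{\kappa d})$, tuned using $L$ & can be $\le2^{1-d/2}$ & $\Omega(\frac1{\kappa d})$\\
Cube & $\le2^{-d}$ & $0$ & $\Omega(d^{-2})$\\
Neal's funnel & $0$ & --- & $\Omega(d^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical Preliminaries}
\subsection{Definitions}
The Dirichlet form and spectral gap of a $\pi$--reversible Markov kernel $Q$ are
\[
\cE_Q(g):=\frac12\iint(g(x)-g(y))^2\,\pi(\mathrm{d}x)Q(x,\mathrm{d}y),\qquad
\Gap(Q):=\inf_g\frac{\cE_Q(g)}{\Var_\pi(g)},
\]
where $g$ ranges over nonconstant elements of $L^2(\pi)$. We write $\chi^2(\mu\,|\,\pi):=\Var_\pi(\mathrm{d}\mu/\mathrm{d}\pi)$.

Let $\nu$ be a distribution of directions on $\R^d\setminus\{0\}$. A {\em line sampler} is a kernel $Q=\int Q_z\,\nu(\mathrm{d}z)$ such that each $Q_z$ is $\pi$--reversible and moves $x$ within $x+\R z$. For symmetric $\nu$, this class includes RWM with any fixed or random step size. It also includes reversible rules that choose the step size from the state and from complete knowledge of $\pi$. Let $H_z$ resample $x$ from the conditional distribution of $\pi$ on $x+\R z$, and let $H:=\int H_z\,\nu(\mathrm{d}z)$.

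\subsection{Assumptions and problem}
\begin{prob}
Let $V\colon\R^d\to(-\infty,\infty]$ be lower semicontinuous, with $Z:=\int e^{-V}\in(0,\infty)$. Using evaluations of $V$, generate an approximate sample from $\pi(\mathrm{d}x):=Z^{-1}e^{-V(x)}\dd x$.
\end{prob}

\begin{assumption}\label{assum:1}\text{}
\begin{enumerate}
\item[(A1)] The distribution $\nu$ is invariant under $z\mapsto-z$.
\item[(A2)] For $\nu$--almost every $z$ and every $x$, the function $s\mapsto V(x+sz)$ is convex.
\end{enumerate}
\end{assumption}

Every log-concave target satisfies (A2). If $\nu$ is uniform on the signed coordinate vectors, then (A2) only asks that the full conditionals be log-concave.

\subsection{Metropolis sampling using line search}
\subsubsection{Armijo-type condition}
Fix an initial step size $\alpha>0$ and a factor $r>1$. Given a shift $U\in[0,1)$, define
\[
\alpha_j:=\alpha r^{j+U},\qquad e_j(x,z):=|V(x+\alpha_jz)-V(x)|\qquad(j\in\mathbb{Z}).
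\]
Given thresholds $0<B<A$, the search returns the index
\begin{align}\label{search}
J(x,z):=\begin{cases}
\max\{j<0: e_j(x,z)\le A\}&\text{if }e_0(x,z)>A,\\
\min\{j\ge0: e_{j+1}(x,z)\ge B\}&\text{if }e_0(x,z)<B,\\
0&\text{otherwise.}
\end{cases}
\end{align}
It backtracks when the first trial changes $V$ too much and expands when the change is too small.

\subsubsection{Metropolis sampling under the reversibility check}
Let $P$ be the kernel of Algorithm \ref{algo:1}. Taking $r=2$, $U=0$, and $\nu=\mathcal{N}(0,I)$ gives the random-walk AutoStep sampler of \citep{autostep}, with the selected step size used without jitter.

\begin{algorithm}
\caption{One Metropolis step using line search}\label{algo:1}
\begin{algorithmic}
\REQUIRE $x$ (current state), $\alpha>0$ (initial step size), $r>1$ (factor)
\STATE Draw $z\sim\nu$, $U\sim\mathrm{Unif}[0,1)$, and $E_1,E_2\sim\mathrm{Exp}(1)$ independently
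\STATE $A\gets\max\{E_1,E_2\}$, $B\gets\min\{E_1,E_2\}$
\STATE $j\gets J(x,z)$, $y\gets x+\alpha_jz$
\IF{$J(y,-z)=j$, computed with the same $U,A,B$}
\STATE $x\gets y$ with probability $\min\{1,e^{V(x)-V(y)}\}$
\ENDIF
\RETURN $x$
\end{algorithmic}
\end{algorithm}

Fix $z$ as in (A2). For $x_0\in z^\perp$, write $v(s):=V(x_0+sz)$, $f:=e^{-v}$, and $g(s):=g(x_0+sz)$. By Fubini's theorem, $\pi$--almost every point lies in the interior of $\{v<\infty\}$ on a line with $0<\int f<\infty$. We consider only such lines. On them, $v$ attains its minimum, is continuous on compact intervals on which it is finite, and tends to infinity as $|s|\to\infty$. In particular, the search terminates for almost every state. On the exceptional null set we let the chain stay where it is.

For distinct $s,t\in\{v<\infty\}$, let $\omega(s,t)$ be the maximum minus the minimum of $v$ on the segment joining them, and let
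\[
W(s,t):=\min_{k\ge1}\min\left\{|v(s+r^k(t-s))-v(s)|,\ |v(t+r^k(s-t))-v(t)|\right\}.
\]
The minimum exists in $[0,\infty]$ because the terms tend to infinity. We call the pair $\{s,t\}$ {\em $u$--admissible} if $\omega(s,t)<u<W(s,t)$. At threshold $u$, all shorter trials then succeed from both ends, and all longer trials on the grid fail from both ends. Define
\begin{align}\label{Du}
D_u(g):=\iint_{s<t}\one\{\{s,t\}\text{ is $u$--admissible}\}\min\{f(s),f(t)\}\frac{(g(t)-g(s))^2}{t-s}\dd s\dd t.
\end{align}
The following lemma, proved in Appendix \ref{a1}, removes $\alpha$ from the analysis.

\begin{lemma}\label{lem:1}
Suppose that Assumption \ref{assum:1} holds. Let $P_z$ be the kernel of Algorithm \ref{algo:1} with direction chosen uniformly from $\{z,-z\}$.
\begin{enumerate}
\item[{\em(i)}] {\em[Reversibility]} $P_z$ is $\pi$--reversible, and $P=\int P_z\,\nu(\mathrm{d}z)$ is a line sampler.
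\item[{\em(ii)}] {\em[Contribution of admissible pairs]} For all $\alpha>0$ and $g\in L^2(\pi)$,
\[
\cE_{P_z}(g)\ge\frac{\|z\|}{Z\ln r}\int_{z^\perp}\int_1^\infty e^{-2u}D_u(g)\dd u\dd x_0.
\]
\end{enumerate}
\end{lemma}

\section{Analysis of Metropolis Sampling using Line Search}
\subsection{Convergence analysis of Algorithm \ref{algo:1}}
Our main result is proved in Appendix \ref{a2}.

\begin{theorem}[Comparison with exact sampling along lines]\label{thm:1}
Suppose that Assumption \ref{assum:1} holds. Let $r>3$ and
\[
c(r):=c_0\frac{\min\{1,r-3\}^3}{\ln r},\qquad c_0:=10^{-19}.
\]
Then, for all $\alpha>0$ and $g\in L^2(\pi)$, the following hold:
\begin{enumerate}
\item[{\em(i)}] {\em[Equivalence]} $c(r)\cE_H(g)\le\cE_P(g)\le2\cE_H(g)$.
\item[{\em(ii)}] {\em[Optimality among step-size rules]} Every line sampler $Q$ with the same $\nu$ satisfies $\cE_P(g)\ge\frac{c(r)}2\cE_Q(g)$, and hence $\Gap(P)\ge\frac{c(r)}2\Gap(Q)$.
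\end{enumerate}
\end{theorem}

The value of $c_0$ has not been optimized and is not an estimate of practical performance. The dependence on large $r$ is sharp: for the uniform distribution on $[0,1]$, taking $g(x)=x$ in (\ref{exact}) gives $\Gap(P)\le1/\ln r$, whereas $\Gap(H)=1$.

Let us relate Theorem \ref{thm:1} to earlier comparisons. Rudolf and Ullrich \citep{ru} compared Metropolis with hit-and-run in the direction of the upper bound in (i). Lower bounds for hybrid samplers follow from a uniform bound on the spectral gaps of their conditional updates \citep{qjw,prsw}, and we use the same reduction. The new ingredient is such a uniform bound for the search (\ref{search}), over all one-dimensional log-concave densities and all initial step sizes. By (ii), every spectral gap bound for tuned RWM on a log-concave target, including those in \citep{alpw,liutong,power}, transfers to Algorithm \ref{algo:1} without tuning.

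\subsection{Steps and evaluations needed for $\epsilon$--approximation}
Define the local scale and the average mismatch by
\[
\sigma(x,z):=\frac{\int e^{-V(x+sz)}\dd s}{\max_se^{-V(x+sz)}},\qquad
\Gamma:=\E_{x\sim\pi,\,z\sim\nu}\left[\max\left\{\frac{\alpha}{\sigma(x,z)},\frac{\sigma(x,z)}{\alpha}\right\}\right].
\]
We stop the reverse search as soon as it is known whether it returns $j$. Appendix \ref{a3} contains the proof of the next theorem.

\begin{theorem}[Steps and evaluations]\label{thm:2}
Under the assumptions of Theorem \ref{thm:1}, suppose that $\Gap(H)>0$. Run the lazy chain $(I+P)/2$ from $\mu_0\le M\pi$, and let $\mu_k$ be its law after $k$ steps. Let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[{\em(i)}] {\em[Steps]} We have $\chi^2(\mu_K\,|\,\pi)\le\epsilon$ for
\[
K:=\left\lceil\frac{\ln(M/\epsilon)}{c(r)\Gap(H)}\right\rceil.
\]
\item[{\em(ii)}] {\em[Evaluations]} The expected number of evaluations of $V$ in these steps is at most
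\[
1+K\left(8+\frac{2\ln(4eM\Gamma)}{\ln r}\right).
\]
\end{enumerate}
\end{theorem}

The local scale enters only through the logarithm of an average. It need not be bounded above or away from zero.

\subsection{Critical backtracking factor}
We now show that $r>3$ is necessary. We also consider the Langevin versions of the search. They replace the map $(x,z)\mapsto(x+\theta z,-z)$ by $(x,z)\mapsto(y,z')$, where
\[
y=x+\theta z-\tfrac{\theta^2}2\nabla V(x),\qquad z'=-z+\tfrac\theta2(\nabla V(x)+\nabla V(y)).
\]
The log acceptance ratio is $\ell=V(x)-V(y)+\frac12(\|z\|^2-\|z'\|^2)$, and the check is $J(y,z')=J(x,z)$. At $\theta=\alpha_j$, AutoStep uses $e_j=|\ell|$ and autoMALA uses $e_j=-\ell$. The following theorem is proved in Appendix \ref{a4}.

\begin{theorem}[Failure at and below the critical factor]\label{thm:3}
Let $\nu=\mathcal{N}(0,I)$. Statements {\em(i)--(iii)} hold both with the random shift and with $U=0$.
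\begin{enumerate}
\item[{\em(i)}] {\em[Laplace and Gaussian targets]} If $r\le3$ and $V(x)=\|x\|_1$, then $\Gap(P)\le2(0.8/\alpha)^d$. If $r\le1+\sqrt2$ and $V(x)=\|x\|^2/2$, then $\Gap(P)\le2(1+\alpha^2)^{-d/2}$.
\item[{\em(ii)}] {\em[Every initial step size]} If $r\le2$ and $\pi$ is uniform on a centrally symmetric convex body, then $\Gap(P)=0$ for all $\alpha>0$.
\item[{\em(iii)}] {\em[Langevin proposals]} If $r=2$, $\alpha\ge1/3$, and $V(x)=\|x\|^2/2$, then both Langevin versions have spectral gap at most $2(1+\frac1{324})^{-d/2}$.
\item[{\em(iv)}] {\em[No shift]} If $r>2$, $U=0$, $\alpha=1/((r-\frac12)\sqrt d)$, and $\pi$ is uniform on the unit ball, then the spectral gap is at most $2e^{-d/(32r^2)}$.
\end{enumerate}
\end{theorem}

Take $d=1$, so that $\Gap(H)=1$, and let $\alpha\to\infty$ in (i). Together with Theorem \ref{thm:1}, this shows that (\ref{main}) holds with a positive constant depending only on $r$ {\em if and only if} $r>3$. Hit-and-run has spectral gap $\Omega(d^{-2})$ on the unit ball (Section \ref{sec:4}), so (i) and (iv) show that the shift cannot be dropped for any $r$.

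It was observed in \citep{autostep} that the signed criterion of autoMALA can stall, which motivated the absolute value in $e_j$. Theorem \ref{thm:3} identifies an obstruction that affects both criteria. It comes from states near the center of the target and does not rule out fast convergence to moderate accuracy from a warm start. The published implementations also retune $\alpha$ between rounds. This can avoid the step sizes that make (i) and (iii) small, but it cannot avoid (ii).

\section{Examples}\label{sec:4}
Throughout this section, $r>3$ is fixed and $\alpha>0$ is arbitrary.

\paragraph{Strongly log-concave targets.}
Let $V$ be $m$--strongly convex and $L$--smooth. Ascolani, Lavenant, and Zanella \citep{alz} proved that hit-and-run and the random-scan Gibbs sampler both satisfy $\mathrm{KL}(\mu H\,|\,\pi)\le(1-\frac1{\kappa d})\mathrm{KL}(\mu\,|\,\pi)$ for all $\mu$. Take $\mu=(1+tg)\pi$, with $g$ bounded and centered, and let $t\to0$. This gives $\|Hg\|^2\le(1-\frac1{\kappa d})\|g\|^2$ in $L^2(\pi)$. Hence, for isotropic or coordinate directions,
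\[
\Gap(P)\ge\frac{c(r)}{2\kappa d}.
\]
This is the order obtained in \citep{alpw} for RWM tuned using $L$. For unit directions we have $2/\sqrt L\le\sigma\le3/\sqrt m$, so $\Gamma\le\max\{\alpha\sqrt L/2,\ 3/(\alpha\sqrt m)\}$.

\paragraph{Convex bodies.}
Let $d\ge2$, and let $\pi$ be uniform on a convex body containing a unit ball, with Poincar\'e constant $C_{\mathrm{PI}}$. Kook and Vempala \citep[Theorem 1.1]{kv} proved that hit-and-run has spectral gap $\Omega(1/(d^2C_{\mathrm{PI}}))$. By Theorem \ref{thm:1}, so does Algorithm \ref{algo:1} with isotropic directions. The unit ball and the cube $[-1,1]^d$ have $C_{\mathrm{PI}}=O(1)$. In contrast, RWM on the cube has spectral gap at most $2^{-d}$ for every state-independent rotation-invariant increment law. This follows by applying (\ref{trap}) at a vertex.

\paragraph{Neal's funnel.}
Let $d\ge2$ and $x_1\sim\mathcal{N}(0,\tau^2)$. Given $x_1$, let $x_2,\dots,x_d$ be independent $\mathcal{N}(0,e^{x_1})$ variables \citep{neal}. The potential
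\[
V(x)=\frac{x_1^2}{2\tau^2}+\frac{d-1}2x_1+\frac{e^{-x_1}}2\sum_{i\ge2}x_i^2
\]
is not convex, but it is convex in each coordinate. Appendix \ref{a5} proves the following separation.

\begin{proposition}\label{prop:funnel}
On the funnel, Algorithm \ref{algo:1} with uniformly chosen signed coordinate directions satisfies
\[
\Gap(P)\ge\frac{c(r)}{d\,(3+\tau^2(d-1))}.
\]
RWM with any state-independent symmetric increment law has spectral gap zero.
\end{proposition}

\section{Conclusion}
We determined when the random-walk AutoStep search competes with exact sampling along lines, uniformly over log-concave targets and initial step sizes. With a randomly shifted grid, it does so exactly when the backtracking factor exceeds $3$. It is then optimal up to a constant among all step-size rules, at a logarithmic cost in evaluations. For Langevin proposals we proved only that the factor $2$ fails. Whether a larger factor recovers the rate of tuned Langevin sampling remains open.

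\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:1}}\label{a1}
(i) We follow the invariance argument of \citep{automala,autostep}. Fix $U,A,B$, and $j$, and put $y=x+\alpha_jz$. The stationary flow from $x$ to $y$ under $P_z$ has density
\begin{align}\label{flow}
\frac1{2Z}\one\{J(x,z)=j=J(y,-z)\}\min\{e^{-V(x)},e^{-V(y)}\}
\end{align}
with respect to $\mathrm{d}x$. The flow from $y$ to $x$, which uses the direction $-z$, has the same density, and $x\mapsto y$ preserves Lebesgue measure. Summing over $j$ and averaging over $U,A,B$ proves reversibility. The mixture formula follows from (A1).

(ii) The map $(j,U)\mapsto\theta=\alpha r^{j+U}$ is a bijection from $\mathbb{Z}\times[0,1)$ onto $(0,\infty)$. It carries counting measure times Lebesgue measure to $\mathrm{d}\theta/(\theta\ln r)$. Given $s<t$, let $(j,U)$ correspond to $\theta=t-s$. Let $p(s,t)$ be the probability over $(A,B)$ that the search from $s$ toward $t$ and the search from $t$ toward $s$ both return $j$. The two directions contribute equally to the Dirichlet form, so (\ref{flow}) gives
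\begin{align}\label{exact}
\cE_{P_z}(g)=\frac{\|z\|}{2Z\ln r}\int_{z^\perp}\iint_{s<t}p(s,t)\min\{f(s),f(t)\}\frac{(g(t)-g(s))^2}{t-s}\dd s\dd t\dd x_0.
\end{align}
In both searches, $e_i\le\omega(s,t)$ for $i\le j$, and $e_i\ge W(s,t)$ for $i>j$. If $j<0$, both searches therefore return $j$ whenever $\omega<A<W$. If $j\ge0$, both return $j$ whenever $\omega<B<W$. The densities of $A$ and $B$ are $2e^{-u}(1-e^{-u})$ and $2e^{-2u}$, and both are at least $2e^{-2u}$ for $u\ge1$. Hence, in either case,
\[
p(s,t)\ge\int_1^\infty2e^{-2u}\,\one\{\omega(s,t)<u<W(s,t)\}\dd u.
\]
Substituting this into (\ref{exact}) proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:1}}\label{a2}
We first work on one line. Translating $s$ and adding a constant to $v$, we may assume that $v\ge0$ and $v(0)=0$. This preserves admissibility and multiplies all integrals against $f$ by the same constant. Write
\[
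\|G\|_f^2:=\int G^2f,\qquad \rho:=\min\{1,r-3\},
\]
and split the support into
\[
I:=\{v\le10\}=[-a,b],\qquad T:=\{10<v<\infty\}.
\]
Here $a,b\ge0$ and $0<a+b<\infty$. Fix $g$ with $\|g\|_f<\infty$.

The first lemma uses a familiar property of backtracking: the selected step lies within a fixed factor of a rejected step, and so makes definite progress (see \citep[Chapter 3]{nw} and, for stochastic line search, \citep{ti}). Here the same progress also forces the reverse search to reject its longer trials.

\begin{lemma}[Tails]\label{lem:tail}
Let $u\in[3,\frac{10}3]$, $\lambda\in\R$, and $G:=g-\lambda$. Then
\[
\|G\|_f^2\le32\|G\one_I\|_f^2+80D_u(g).
\]
\end{lemma}

\begin{proof}
Put $q(s,t):=1/|s-t|$ if $s\in T$, $t$ lies strictly between $0$ and $s$, $v(s)-v(t)\ge1$, and $\{s,t\}$ is $u$--admissible. Otherwise put $q(s,t):=0$. We claim that
\begin{align}\label{inout}
\int q(s,t)\dd t\ge\frac25\quad(s\in T),\qquad
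\int f(s)q(s,t)\dd s\le\frac9{40}f(t)\quad(t\in\R).
\end{align}

For the first inequality, assume by reflection that $s>0$. Let $h:=v(s)>10$ and $\psi(\theta):=v(s)-v(s-\theta)$. On $[0,s]$, the function $\psi$ is concave, continuous, and nondecreasing from $0$ to $h$. Hence, there is a unique $\theta_1\in(0,s)$ with $\psi(\theta_1)=u$, and $\psi>u$ on $(\theta_1,s]$.

Take $\theta\in(\theta_1/3,\theta_1)$ and $t=s-\theta$. Concavity gives
\[
1\le u/3<\psi(\theta)=\omega(s,t)<u.
\]
For every $k\ge1$, convexity and $r>3$ give
\[
v(t+r^k\theta)-v(t)\ge r^k\psi(\theta)>u.
\]
Since $r^k\theta>\theta_1$, we also have $|\psi(r^k\theta)|>u$ unless $r^k\theta$ belongs to
\[
X:=\{\theta'>s:|\psi(\theta')|\le u\}.
\]
If $\theta_2<\theta_3$ lie in $X$, then convexity and $v(0)=0$ imply that
\[
\frac{\theta_3}{\theta_2}\le\frac{\theta_3-s}{\theta_2-s}\le\frac{v(s-\theta_3)}{v(s-\theta_2)}\le\frac{h+u}{h-u}\le2.
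\]
Thus $X$ has measure at most $\ln2$ under the scale-invariant measure $\mathrm{d}\theta/\theta$. The intervals $(r^k\theta_1/3,r^k\theta_1)$, $k\ge1$, are disjoint. Therefore the values $\theta\in(\theta_1/3,\theta_1)$ that give an inadmissible pair have measure at most $\ln2$. This gives $\int q(s,t)\dd t\ge\ln3-\ln2>2/5$.

For the second inequality, assume that $t>0$ and that $q(\cdot,t)$ is not identically zero. By continuity, there is $\theta_*>0$ with $v(t+\theta_*)-v(t)=1$. By convexity, $q(t+\theta,t)=0$ for $\theta<\theta_*$, and $v(t+\theta)-v(t)\ge\theta/\theta_*$ for $\theta\ge\theta_*$. Hence,
\[
\int f(s)q(s,t)\dd s\le f(t)\int_1^\infty\frac{e^{-y}}y\dd y\le0.22f(t).
\]
This proves (\ref{inout}).

Now apply the triangle inequality in $L^2(f(s)q(s,t)\dd s\dd t)$ to
\[
G(s)=(g(s)-g(t))+G(t).
\]
On the support of $q$ we have $f(s)=\min\{f(s),f(t)\}$, and each unordered pair occurs at most once. By (\ref{Du}) and (\ref{inout}),
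\[
\sqrt{2/5}\,\|G\one_T\|_f\le\sqrt{D_u(g)}+\sqrt{9/40}\,\|G\|_f.
\]
It follows that
\[
\|G\|_f\le\|G\one_I\|_f+\sqrt{5D_u(g)/2}+\tfrac34\|G\|_f.
\]
Rearranging and squaring proves the lemma.
\end{proof}

\begin{lemma}[Center]\label{lem:core}
There is $\lambda\in\R$ such that, for all $u\in(10,10+\rho)$,
\[
\|(g-\lambda)\one_I\|_f^2\le1728\,e^{10}\rho^{-2}D_u(g).
\]
\end{lemma}

\begin{proof}
Define $N(y):=y/b$ for $y>0$, $N(y):=-y/a$ for $y<0$, and $N(0):=0$, with the convention $1/0=\infty$. Then $I=\{N\le1\}$, and convexity gives
\begin{align}\label{gauge}
v\le10N\ \text{ on }I,\qquad v\ge10N\ \text{ off }I.
\end{align}
Put $w:=a+b$, $\delta:=\rho/24$, $\eta:=\rho/6$, and $s_*:=\frac23(b-a)$. Let
\[
I_-:=[-a,s_*],\quad I_+:=[s_*,b],\quad F_-:=[-a,-a+\delta w],\quad F_+:=[b-\delta w,b].
\]
Both $I_-$ and $I_+$ have length at least $w/3$, so $F_\pm\subset I_\pm$. We claim that all pairs in $I_-\times F_+$ and $I_+\times F_-$ are $u$--admissible.

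By reflection, it suffices to take $s\in I_-$ and $t\in F_+$. Clearly $\omega(s,t)\le10<u$. Since $b-s\ge(b+2a)/3\ge w/3$, we have $t-s\ge(1-3\delta)(b-s)$. Moreover,
\[
r(1-3\delta)\ge(3+\rho)(1-\rho/8)\ge3(1+\eta).
\]
Hence, for every $k\ge1$, the trial length $R:=r^k(t-s)$ satisfies
\[
R\ge3(1+\eta)(b-s)\ge(1+\eta)(b+2a).
\]
We examine the trial points.
\begin{itemize}
\item We have $t-R\le-2(1+\eta)a-\eta b<0$. Thus $N(t-R)\ge2(1+\eta)$ and $N(t-R)-N(t)\ge1+\eta$.
\item If $s>0$, then $b>0$ and $N(s+R)-N(s)=R/b\ge1+\eta$.
\item If $s\le0$, then $s+R\ge3b-2s$, which is positive and at least $3b$. Thus $N(s+R)-N(s)\ge2\ge1+\eta$.
\end{itemize}
In particular, both trial points lie outside $I$. By (\ref{gauge}), $W(s,t)\ge10(1+\eta)>u$. This proves the claim.

Let $S:=e^{10}D_u(g)$. For distinct $s,t\in I$ we have $\min\{f(s),f(t)\}/|t-s|\ge e^{-10}/w$. Therefore the Lebesgue integral of $(g(s)-g(t))^2$ over each of $I_-\times F_+$ and $I_+\times F_-$ is at most $wS$. Let $g_\pm$ be the Lebesgue average of $g$ on $F_\pm$. Jensen's inequality gives
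\[
\int_{I_-}(g-g_+)^2\le\frac S\delta,\qquad
\int_{I_+}(g-g_-)^2\le\frac S\delta,\qquad
w(g_--g_+)^2\le\frac S{\delta^2}.
\]
Take $\lambda:=g_+$. Since $f\le1$ and $\delta\le1/3$,
\[
\|(g-\lambda)\one_I\|_f^2\le\frac{3S}\delta+\frac{2S}{\delta^2}\le\frac{3S}{\delta^2}=1728\rho^{-2}S.\qedhere
\]
\end{proof}

We can now prove the theorem. By Lemmas \ref{lem:tail} and \ref{lem:core}, for all $u\in[3,\frac{10}3]$ and $u'\in(10,10+\rho)$,
\[
\inf_\lambda\|g-\lambda\|_f^2\le55296\,e^{10}\rho^{-2}D_{u'}(g)+80D_u(g).
\]
Average over $u$ and $u'$ with weights proportional to $e^{-2u}$ and $e^{-2u'}$. The total weights are at least $4\cdot10^{-4}$ and $0.4\rho e^{-20}$, respectively. Hence,
\begin{align}\label{oned}
\inf_\lambda\|g-\lambda\|_f^2
&\le\left(138240\,e^{30}\rho^{-3}+2\cdot10^5\right)\int_1^\infty e^{-2u}D_u(g)\dd u\nonumber\\
&\le10^{19}\rho^{-3}\int_1^\infty e^{-2u}D_u(g)\dd u.
\end{align}
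Let $g\in L^2(\pi)$. Its restriction to almost every line is square integrable. Since $H_z$ is a conditional expectation,
\[
\cE_{H_z}(g)=\|g-H_zg\|_{L^2(\pi)}^2=\frac{\|z\|}Z\int_{z^\perp}\inf_\lambda\|g-\lambda\|_f^2\dd x_0,
\]
where $f$ again denotes the original restriction of $e^{-V}$. Inequality (\ref{oned}) and Lemma \ref{lem:1}(ii) give $\cE_{P_z}(g)\ge c(r)\cE_{H_z}(g)$. Integrating over $z$ proves the lower bound in (i).

Finally, let $Q$ be any line sampler. The function $H_zg$ is constant on lines parallel to $z$, so
\[
\cE_{Q_z}(g)=\cE_{Q_z}(g-H_zg)\le2\|g-H_zg\|_{L^2(\pi)}^2=2\cE_{H_z}(g).
\]
Thus $\cE_Q\le2\cE_H$. Taking $Q=P$ completes (i), and combining this inequality with the lower bound gives (ii). \qed

\subsection{Proof of Theorem \ref{thm:2}}\label{a3}
(i) On centered functions, the lazy kernel has spectrum in $[0,1-\Gap(P)/2]$. Since $\chi^2(\mu_0\,|\,\pi)\le M$, we obtain $\chi^2(\mu_K\,|\,\pi)\le Me^{-K\Gap(P)}$. Theorem \ref{thm:1} gives the assertion.

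(ii) The forward search uses at most $|J|+2$ evaluations, and so does the check. It remains to bound $\E|J|$.

First let $x\sim\pi$, and condition on $z$, $U$, and the line. Normalize $v$ as in Appendix \ref{a2}. The position $s$ then has density $f/\sigma$, where $\sigma=\int f=\sigma(x,z)$. For $\theta>0$, put $\Delta:=|v(s+\theta)-v(s)|$. Since $B\le E_1\le A$,
\begin{align*}
\Pp(\Delta>A)&\le\E[1-e^{-\Delta}]\le\frac1\sigma\int|f(s+\theta)-f(s)|\dd s\le\frac{2\theta}\sigma,\\
\Pp(\Delta<B)&\le\E[e^{-\Delta}]\le\frac1\sigma\int\min\{f(s),f(s+\theta)\}\dd s\le\frac1\sigma\int_{|s|\ge\theta/2}f(s)\dd s.
\end{align*}
The first line uses that $f$ has total variation $2$. For $y,t\ge0$, convexity gives $f(y+t)\le f(y)f(t)$. Thus $F(y):=\int_y^\infty f$ satisfies $F\le\sigma f=-\sigma F'$ almost everywhere, and $F(y)\le F(0)e^{-y/\sigma}$. The same argument applies to the left tail. Hence,
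\[
\Pp(\Delta<B)\le e^{-\theta/(2\sigma)}\le2\sigma/\theta.
\]

For $k\ge1$, the event $J\le-k$ implies $e_{1-k}>A$, and the event $J\ge k$ implies $e_k<B$. Also, $\alpha_{1-k}\le\alpha r^{2-k}$ and $\alpha_k\ge\alpha r^k$. Averaging over the conditioning gives $\Pp(|J|\ge k)\le4\Gamma r^{2-k}$ under $\pi$.

By invariance, the law of every iterate is at most $M\pi$. Therefore, at every step,
\[
\E|J|\le\int_0^\infty\min\{1,4M\Gamma r^{2-y}\}\dd y=2+\frac{\ln(4eM\Gamma)}{\ln r}.
\]
Summing $2\E|J|+4$ over $K$ steps and adding the evaluation at the initial state proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:3}}\label{a4}
Let $Q$ be $\pi$--reversible, and let $x_*$ be in the support of $\pi$. Testing the spectral gap with indicators of balls shrinking to $x_*$ gives
\begin{align}\label{trap}
\Gap(Q)\le\limsup_{x\to x_*}Q(x,\R^d\setminus\{x\}),
\end{align}
where $x$ ranges over the support. We use $x_*=0$, the center of the target.

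At $x=0$, the search and the check almost surely make finitely many comparisons. Almost surely, none is a tie and no trial point lies on the boundary of the support. Their outcomes are then unchanged for all $x$ sufficiently close to $0$. By dominated convergence and (\ref{trap}), the spectral gap is at most the probability that the check passes at $x=0$.

(i) In both cases $V$ is even and $0\le V((r-1)y)\le2V(y)$ for all $y$. Suppose that $J(0,z)=j<0$, and let $y=\alpha_jz$. Then $V(y)\le A$, and
\[
e_{j+1}(y,-z)=|V((r-1)y)-V(y)|\le V(y)\le A.
\]
The reverse search can return $j$ only if this quantity exceeds $A$. Thus the check can pass only if $J(0,z)\ge0$, which requires $A\ge e_0(0,z)\ge V(\alpha z)$. Therefore,
\[
\Gap(P)\le2\,\E e^{-V(\alpha z)}.
\]
The density of $|z_1|$ is at most $0.8$, which gives the first bound. For the second, use $\E e^{-\alpha^2\|z\|^2/2}=(1+\alpha^2)^{-d/2}$.

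(ii) Here $e_j\in\{0,\infty\}$, and the search returns the largest index whose trial point lies in the body. Let $j=J(0,z)$ and $y=\alpha_jz$. By symmetry and $r\le2$, the point $y-\alpha_{j+1}z=-(r-1)y$ lies in the body. Hence, $J(y,-z)>j$, and the check fails almost surely.

(iii) For $V(x)=\|x\|^2/2$, direct expansion gives $\ell=\theta^2(\|x\|^2-\|y\|^2)/8$. Starting from $0$ with the selected step $\theta=\alpha_j$, we have
\[
y=\theta z,\qquad z'=-(1-\theta^2/2)z,\qquad e_j=\theta^4\|z\|^2/8\le A.
\]
The trial of size $2\theta$ from $(y,z')$ lands at $-(1+\theta^2)y$. Under either criterion,
\[
e_{j+1}(y,z')=4(2\theta^2+\theta^4)\,e_j.
\]
If $\theta<1/3$, then $j<0$ because $\alpha\ge1/3$, and $e_{j+1}(y,z')\le e_j\le A$. The check then fails. Passing therefore requires $\theta\ge1/3$, and hence $A\ge\|z\|^2/648$. This event has probability at most
\[
2\,\E e^{-\|z\|^2/648}=2(1+\tfrac1{324})^{-d/2}.
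\]

(iv) Suppose that $|\|z\|/\sqrt d-1|<1/(2r)$. Then
\[
\alpha\|z\|<(r-1)\alpha\|z\|<1<r\alpha\|z\|.
\]
Thus $J(0,z)=0$, whereas the reverse trial with index $1$ stays in the ball. The check fails. The complementary event implies $|\|z\|^2/d-1|\ge1/(2r)$. The chi-square bound $\Pp(|\|z\|^2/d-1|\ge t)\le2e^{-dt^2/8}$, valid for $t\in(0,1)$, completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:funnel}}\label{a5}
Let $n:=d-1$ and let $g$ be bounded. Write $\mathcal{V}_i$ for the expected conditional variance of $g$ given all coordinates except $x_i$, so that $\cE_H(g)=\frac1d\sum_i\mathcal{V}_i$. Define
\[
\bar g:=\E[g\mid x_2,\dots,x_d],\qquad h(x_1):=\E[\bar g\mid x_1].
\]
The derivative in $x_1$ of the conditional log-density of $(x_2,\dots,x_d)$ is $\frac12(e^{-x_1}\sum_{i\ge2}x_i^2-n)$. Given $x_1$, it has mean zero and variance $n/2$. By the Cauchy--Schwarz inequality, $h'(x_1)^2\le\frac n2\Var(\bar g\mid x_1)$. The Gaussian Poincar\'e inequality $\Var(h)\le\tau^2\E[h'^2]$ then gives
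\[
\Var(\bar g)\le\left(1+\frac{\tau^2n}2\right)\E\Var(\bar g\mid x_1)
\le(2+\tau^2n)\left(\E\Var(g\mid x_1)+\mathcal{V}_1\right),
\]
where we used $\E(g-\bar g)^2=\mathcal{V}_1$. The coordinates $x_2,\dots,x_d$ are independent given $x_1$, so the Efron--Stein inequality gives $\E\Var(g\mid x_1)\le\sum_{i\ge2}\mathcal{V}_i$. Hence,
\[
\Var(g)=\Var(\bar g)+\mathcal{V}_1\le(3+\tau^2n)\,d\,\cE_H(g).
\]
Bounded functions are dense in $L^2(\pi)$, so Theorem \ref{thm:1} proves the first assertion.

For the second, we use the standard argument that a random walk with a spectral gap forces exponential tails (cf.\ \citep{jt}). Suppose that RWM with increment $\xi$ has spectral gap $\gamma>0$. Choose $C$ with $\Pp(\|\xi\|>C)\le\gamma/4$, and let $S_R:=\{|x_2|>R\}$. For all $R$ with $\pi(S_R)\le1/2$, testing with $\one_{S_R}$ gives
\[
\frac\gamma2\pi(S_R)\le\pi(S_R\setminus S_{R+C})+\frac\gamma4\pi(S_R).
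\]
Thus $\pi(S_{R+C})\le(1-\gamma/4)\pi(S_R)$, so $\E e^{tx_2}<\infty$ for some $t>0$. However, $\E e^{tx_2}=\E\exp(t^2e^{x_1}/2)=\infty$ for every $t>0$. This contradiction proves that the spectral gap is zero. \qed

\end{document}
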